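# A faster approximation scheme for the discrete k-median problem in any metric of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized approximation scheme for the discrete k-median problem, in which every input point may serve as a median. It works in any metric space of fixed packing dimension $d>0$ and fixed packing constant, where $d$ need not be an integer. The expected cost is at most $1+\varepsilon$ times the optimum. The expected running time is $2^{O(1/\varepsilon^{d-1})}\,n\log^3 n$ if $d$ exceeds the golden ratio, and $2^{O(\log^4(1/\varepsilon)/\varepsilon^{d/(d+1)})}\,n\log^3 n$ otherwise. This improves the Euclidean scheme of Kolliopoulos and Rao in both $n$ and $\varepsilon$ while dispensing with Euclidean geometry. For doubling metrics it lowers the best known power of $1/\varepsilon$ in the exponent from $d$ to $\max\{d-1,\,d/(d+1)\}$. We also show, for every $d$, that no smaller power works in all such metrics, unless 3-SAT with $M$ clauses can be solved in randomized time $2^{O(M^{1-c})}$ for some $c>0$. The main tool is a structure theorem in which a solution is described locally by a short list of corrections to a constant-factor approximation.

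**Keywords:** approximation schemes, k-median, doubling metrics, packing dimension, conditional lower bounds.

## 1 Introduction

An instance of the *discrete k-median* problem consists of $n$ points in a metric space and a positive integer $k<n$. One must open *facilities* at $k$ of the points so as to minimize the total distance from the points to their nearest facilities. Every point is eligible to host a facility. This is the version studied by Kolliopoulos and Rao [13]. It should be distinguished from the version in which the candidate facilities form a separate set.

The problem admits approximation schemes when the dimension is fixed, and we ask how their running time must depend on the accuracy. A metric has *(packing) dimension $d$ with constant $K$* if, for all $R\ge r>0$, a ball of radius $R$ contains at most $K(R/r)^d$ points with pairwise distances at least $r$. The notion goes back to Assouad [3]. Subsets of a $d$-dimensional normed space, and metrics of doubling dimension $d\ge1$, have dimension $d$ with $K=2^{O(d)}$. A Euclidean point set on a surface or a fractal may have a much smaller dimension than the surrounding space.

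### 1.1 Previous Work

Arora, Raghavan and Rao [2] adapted Arora's random dissection [1] and obtained the first approximation scheme for k-median in the plane. Kolliopoulos and Rao [13] gave a scheme for $\mathbb R^d$ with running time
$$2^{O((\log(1/\varepsilon)/\varepsilon)^{d-1})}\,n\log^{d+6}n .$$
Har-Peled and Mazumdar [10] accelerated it for small $k$ by means of coresets.

For metrics of doubling dimension $d$, Talwar [19] gave a quasi-polynomial scheme, and Friggstad, Rezapour and Salavatipour [9] a polynomial one. Cohen-Addad, Feldmann and Saulpic [4] reached time $2^{(1/\varepsilon)^{O(d^2)}}n\log^4n+2^{O(d)}n\log^9 n$. Driemel et al. [7] obtained nearly linear time when only the clients or only the facilities are doubling.

The best bounds we know of are due to Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [5], who allow a separate set of candidates. They achieve time $2^{\tilde O(1/\varepsilon^{d-1})}n\,\mathrm{polylog}\,n$ in $\mathbb R^d$, where $\tilde O$ hides powers of $\log(1/\varepsilon)$. For doubling metrics they report the dependence $2^{\tilde O(1/\varepsilon^{d})}$. They also prove a Euclidean lower bound of $2^{\Omega(1/\varepsilon^{d-1})}$ under Gap-ETH.

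Refutations of ETH, and hence of Gap-ETH, have since been announced. We use neither these hypotheses nor their refutations. Our lower bounds assume only that 3-SAT with $M$ clauses has no randomized $2^{O(M^{1-c})}$-time algorithm for any $c>0$. See [15] for hypotheses of this kind.

### 1.2 Results and Techniques

**Results.** Fix $d>0$ and $K$, and let $\varphi=(1+\sqrt5)/2$. For $0<\varepsilon\le1/2$, our algorithm for discrete k-median returns a solution of expected cost at most $(1+\varepsilon)\mathrm{OPT}$. Its expected running time is
$$2^{O(1/\varepsilon^{d-1})}\,n\log^3n\quad\text{if }d>\varphi,\qquad\quad 2^{O(\log^4(1/\varepsilon)/\varepsilon^{d/(d+1)})}\,n\log^3n\quad\text{if }d\le\varphi$$
(Theorem 2).

In $\mathbb R^d$, $d\ge2$, this removes the factors $\log(1/\varepsilon)$ from the exponents of [13, 5], and it holds under every norm. In doubling metrics the exponent drops by a power of $1/\varepsilon$. Euclidean inputs of low intrinsic dimension also gain a power. For example, for points on a fixed smooth compact surface in $\mathbb R^3$, the bounds of [13, 5] give $2^{\tilde O(1/\varepsilon^2)}$ at best, while ours gives $2^{O(1/\varepsilon)}$.

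Under the hypothesis above, the power
$$\gamma(d)=\max\{d-1,\ d/(d+1)\}$$
is optimal for general metrics of dimension $d$, for every real $d>0$ (Theorem 3). With a separate set of candidates, the power $d$ is necessary under the same hypothesis (Remark 1). The improvement thus has to exploit the fact that every point can host a facility.

**Techniques.** Let $m=\Theta(1/\varepsilon)$. In $\mathbb R^d$, a segment from a point to a facility in another cell crosses the cell boundary, so it suffices to record distances at about $m^{d-1}$ portals. In a general metric, distances need not factor through a boundary. The distance function of an arbitrary set of facilities may then take about $m^d$ bits to describe on a single cell. We do without portals.

*Sketches as corrections.* We first compute a constant-factor solution $A$ whose points, the *anchors*, are well separated and surrounded by substantial weight. The facilities near a group of points are then described by listing where they differ from $A$.

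Informally, suppose that $t$ corrections do not suffice. We can still locate the facilities to relative accuracy $t^{-1/d}$. Moreover, the many disagreements with $A$ certify that the optimum is expensive nearby, and this gains another factor $1/t$. The relative error is about $t^{-1-1/d}$, so $t\approx m^{d/(d+1)}$ corrections are enough for a large group. Besides its large groups, a cell has about $m^{d-1}$ small groups on its boundary. The two quantities coincide at $d=\varphi$.

*Boundaries of bounded load.* A random sphere has a thin boundary only on average, and the thick parts of spheres from different levels may accumulate in one cell. We prevent this by rejecting spheres that pass through crowded places.

Several ingredients come from earlier work.

- The anchors adapt the ball values of Mettu and Plaxton [14].
- The dissection modifies Talwar's [19]. Sphere separators for fractal sets appear in [18].
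- Relocating badly cut points and opening badly cut anchors is the idea of [4].
- Accuracy that adapts to the cut is in the spirit of [5, 12].
- The dynamic program indexes its entries by approximate cost, as in [13], on a tree contraction like Frederickson's [8].
- One of the two lower bounds uses the Cantor crossbar of [17].

Section 2 contains notation and preprocessing, and Section 3 constructs the anchors. Section 4 proves the structure theorem. Section 5 gives the dynamic program and the main result, and Section 6 the lower bounds.

## 2 Preliminaries

We write $D(p,q)$ for the distance, $D(p,S)$ for the distance to a set, and $B(x,t)$ for a closed ball. Distance queries, real arithmetic and uniform random draws take unit time. Logarithms are to base 2. In Sections 2–5, hidden constants depend only on $d$ and $K$. The accuracy parameter $m$ is a power of two exceeding a suitable constant. We often use the fact that a ball of radius $R$ is covered by $O((R/r)^d)$ balls of radius $r\le R$.

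**Fact 1** (Har-Peled and Mendel [11]) *In a metric of fixed doubling dimension, a graph with $O(n)$ edges whose path metric lies between $D$ and $2D$ can be built in expected time $O(n\log n)$.*

**Lemma 1** *At the expense of a factor $1+O(1/m)$ in the cost and a constant factor in $K$, we may assume the following. The input is a set $X$ of more than $k$ points, with positive integer weights $w_p$ of sum $n$. All nonzero distances lie in $[1,\Delta]$, where $\Delta=(nm)^{O(1)}$ is a power of two.*

**Proof:** Take the graph of Fact 1, and let $r_0$ be the length of the $k$-th longest edge in its minimum spanning tree. Deleting the $k-1$ longest tree edges gives a fallback solution of cost at most $n^2r_0$. Deleting the $k$ longest leaves $k+1$ sets at mutual distance at least $r_0/2$, so $\mathrm{OPT}\ge r_0/2$.

Replace each component formed by the graph edges shorter than $r_0/(mn^2)$ with one of its points, weighted by the size of the component. Each point moves by at most $r_0/(mn)$, so costs change by $O(\mathrm{OPT}/m)$. More than $k$ points remain, at mutual distance at least $r_0/(2mn^2)$.

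Call the components formed by the edges of length at most $4n^2r_0$ *islands*. They have diameter at most $\Delta_0=4n^3r_0$, and an optimal solution serves every point within its island. Place the islands at the leaves of a balanced binary tree. If two leaves meet at height $h$, reset all distances between their islands to $\Delta_0\lceil2^{1/d}\rceil^h$. The result is a metric of dimension $d$ with constant $O(K)$, and the optimum does not increase.

A solution with a facility on every island costs no more under the old distances than under the new ones. Any other solution costs at least $\Delta_0$ and can be replaced by the fallback. Rescaling completes the proof. □

Let $\mathrm{cost}(S)=\sum_pw_pD(p,S)$, and fix an optimal solution $S^*$. Then $|S^*|=k$ and $\mathrm{OPT}\ge1$.

A *scale* is a power of two in $[m^{-2},m\Delta]$. For every scale $r$, fix a maximal set $N_r\subseteq X$ with pairwise distances at least $r$. A *site* is a pair $(y,r)$ with $y\in N_r$. Its *region* $V_r(y)\subseteq B(y,r)$ consists of the points whose nearest member of $N_r$ is $y$, with ties broken arbitrarily. The usual top-down refinement (see [11]) computes the nets, the regions and the lists of nearby net points in time $O(n)$ per scale.

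## 3 The anchors

For a nonempty set $T\subseteq X$ define
$$\Phi(T)=\sup_{x\in X,\ t>0}\ t\cdot w\big(\{p\in B(x,t):D(p,T)\ge t\}\big).$$
The next lemma shows that $\Phi$ measures the value of one additional facility. It relies on every point being a candidate.

**Lemma 2**

*(a) For $x\in X$, $t>0$ and $0<\eta\le1$, the points with $D(p,T)\ge\eta\max\{t,D(p,x)\}$ have total weight $O(\eta^{-d-1}\Phi(T)/t)$.*

*(b) The largest saving obtainable by adding one facility to $T$ is $\Theta(\Phi(T))$.*

*(c) If $|T|\le k$, then $\Phi(S^*)=O(\Phi(T))$.*

**Proof:** (a) The points with $2^jt\le\max\{t,D(p,x)\}<2^{j+1}t$ are covered by $O(\eta^{-d})$ balls of radius $\eta2^jt$. Each ball contributes weight at most $\Phi(T)/(\eta2^jt)$. Sum over $j\ge0$.

(b) Suppose that we open $x$, and let $\ell=D(x,T)$. No distance drops by more than $\ell$. If the distance of $p$ drops, then $D(p,T)>D(p,x)$, and hence $D(p,T)\ge\ell/2$. By (a), the saving is $O(\Phi(T))$.

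Conversely, a set counted in the definition of $\Phi$ splits into $O(1)$ parts of diameter at most $t/2$. Opening a point of the heaviest part saves at least $t/2$ per unit of weight in that part.

(c) Let $g>0$ be the largest saving for $S^*$, and let $S'$ be $S^*$ together with a facility that attains it. Then $\Phi(S')\le\Phi(S^*)=O(g)$. By optimality of $S^*$, closing any facility of $S'$ costs at least $g$.

Map each point of $T$ to a nearest point of $S'$. Since $|S'|=k+1$, some $c\in S'$ is missed. Put $\ell=D(c,S'\setminus\{c\})$. Every $a\in T$ satisfies $D(a,S'\setminus\{c\})\le D(a,c)$, which has two consequences. First, $D(c,T)\ge\ell/2$. Second, closing $c$ raises the distance of a point $p$ served by $c$ by at most $\min\{\ell,2D(p,T)\}$.

For $\eta\le1/4$, divide the points served by $c$ into three classes and apply (a).

- Those with $D(p,c)\ge\ell/\eta$ weigh $O(\eta g/\ell)$ and contribute $O(\eta g)$.
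- Those with $D(p,T)\le\eta\ell$ have $D(p,c)\ge\ell/4$. They weigh $O(g/\ell)$ and contribute $O(\eta g)$.
- The others have $D(p,T)\ge\eta^2\max\{\ell,D(p,c)\}$ and contribute $O(\eta^{-2d-2}\Phi(T))$.

Thus $g\le O(\eta g)+O(\eta^{-2d-2}\Phi(T))$. A small constant $\eta$ gives $g=O(\Phi(T))$. □

A site $(y,r)$ is *$\lambda$-heavy* if $r\,w(V_r(y))\ge\lambda$. Two distinct sites $(y,r)$ and $(y',r')$ are *close* if $D(y,y')\le50\max\{r,r'\}$. Color the sites of each scale greedily with $O(1)$ colors so that close sites differ. Order the sites by increasing scale and then by color. A *$\lambda$-seed* is a $\lambda$-heavy site that is close to no earlier $\lambda$-heavy site. In particular, no two $\lambda$-seeds are close.

Starting from a $\lambda$-heavy site $(y,r)$, step repeatedly to an earlier close $\lambda$-heavy site. There are $O(1)$ steps per scale. The walk therefore ends at a $\lambda$-seed whose region lies within distance $O(r)$ of $y$. We call this seed the *$\lambda$-target* of the site.

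For $\lambda=m^{-2}$, every point gives a seed at the lowest scale. For $\lambda>nm\Delta$ there are no seeds. Hence for some power of two $\lambda$ there are more than $k$ $\lambda$-seeds and at most $k$ $2\lambda$-seeds. We find such a $\lambda$ by trying all values, in time $O(n\log^2(nm))$, and keep it fixed.

**Choose-Anchors:**

*Input:* the $\lambda$-seeds and the $2\lambda$-seeds.

*Process:* Select the $\lambda$-target of every $2\lambda$-seed. Select further $\lambda$-seeds until there are exactly $k$. From the region of each selected seed, draw one point with probability proportional to its weight.

*Output:* the set $A$ of points drawn, called *anchors*.

If the anchor $a$ comes from $(y,r)$, put $V_a=V_r(y)$ and $\rho_a=2r$.

**Lemma 3** *Every outcome has the following properties.*

*(a) $V_a\subseteq B(a,\rho_a)$ and $\rho_aw(V_a)\ge\lambda$. Distinct anchors satisfy $D(a,a')>20\max\{\rho_a,\rho_{a'}\}$.*

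*(b) $w(B(a,4\rho_a))=O(w(V_a))$.*

*(c) $\Phi(A)=O(\lambda)$ and $\Phi(S^*)=O(\lambda)$.*

**Proof:** Part (a) holds because seeds are heavy and pairwise not close.

For (b), if $r$ is the lowest scale then the ball contains only $a$. Otherwise it meets $O(1)$ regions of scale $r/2$. Their sites are close to the seed and earlier than it, so each weighs less than $2\lambda/r\le2w(V_a)$.

For (c), pass from a $2\lambda$-heavy site of scale $r$ to its $2\lambda$-target, and from there to a $\lambda$-target. This shows that every point in the region of the site is within $Cr$ of an anchor, for a constant $C\ge1$. In the definition of $\Phi$ it suffices to consider $1\le t\le\Delta$. Take the scale $r\in(t/(4C),\,t/(2C)]$. The ball $B(x,t)$ meets $O(1)$ regions of scale $r$. Those containing a point with $D(p,A)\ge t$ are not $2\lambda$-heavy, and so weigh $O(\lambda/t)$. This bounds $\Phi(A)$, and Lemma 2(c) bounds $\Phi(S^*)$. □

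We now quantify how $S^*$ differs from $A$. For an anchor $a$ put $x_a=D(a,S^*)$, and let
$$U=\mathrm{OPT}+\sum_{a\in A}w(V_a)\,x_a .$$
The regions $V_a$ are disjoint and the anchors are drawn by weight, so $\mathbb E[U]\le2\,\mathrm{OPT}$.

If $x_a\le2\rho_a$, call one nearest facility of $S^*$ the *partner* of $a$. Distinct anchors have distinct partners. The remaining facilities of $S^*$ are *extra*.

Order $S^*$ by farthest-first traversal starting from the set $A$. Let $x_c$ be the distance from $c\in S^*$ to the union of $A$ and the predecessors of $c$. For every $e>0$, each facility of $S^*$ is then within $e$ of an anchor or of a facility $c$ with $x_c>e$. Put $\rho_c=\rho_a$ if $c$ is the partner of $a$, and $\rho_c=x_c$ if $c$ is extra.

A *marker* is an anchor or a facility of $S^*$, say $y$, with $x_y>0$.

**Lemma 4** *We have $\mathrm{cost}(A)=O(U)$ and*
$$\sum_{\text{markers }y}x_y/\rho_y=O(U/\lambda). \tag{1}$$
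*For $\rho\le R$, a ball of radius $R$ contains $O((R/\rho)^d)$ markers with $\rho_y\ge\rho$.*

**Proof:** If $a$ has no partner, the points of $V_a$ pay at least $\lambda$ in $S^*$. Since $|A|=|S^*|$, there are at most $\mathrm{OPT}/\lambda$ extra facilities. By Lemmas 2(b) and 3(c), the points served by one extra facility pay at most $O(\lambda)$ more in total under $A$.

A point $p$ served by the partner $c$ of $a$ has $D(p,A)\le D(p,c)+x_a$. If $p\notin B(a,4\rho_a)$, this is at most $2D(p,c)$. The points inside that ball pay $O(w(V_a)x_a)$ more, by Lemma 3(b). Hence $\mathrm{cost}(A)=O(U)$.

In (1), an anchor contributes at most $w(V_a)x_a/\lambda$. Its partner contributes no more, and each extra facility contributes 1.

Finally, within each of the three families (anchors, partners, extras), the markers with $\rho_y\ge\rho$ are at pairwise distance at least $\rho$. □

From now on we condition on $A$. For every point $p$ we compute an anchor $a_p$ with $D(p,a_p)=O(D(p,A))$, by inspecting the regions near $p$ in order of increasing scale. Put $v_p=D(p,A)+D(p,S^*)$, so that $\sum_pw_pv_p=O(U)$.

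## 4 The Structure Theorem

We define a random dissection and then show that some nearly optimal solution has a short description relative to it. For $0\le i\le\log m$ put
$$\theta_i=2^i(i+1)^3,\qquad\tau_i=\theta_i^{1/(d+1)},\qquad b_i=(i+1)\tau_i^d,$$
and let
$$W=\sum_{j=0}^{\log m}(m/2^j)^{d-1}b_j .$$
A description of precision $1/\theta_i$ will use $O(\tau_i^d)$ corrections and $O(b_i)$ bits. The *zone* of a site $(o,r)$ with $1\le r\le\Delta$ is $Z(o,r)=B(o,5r)$.

Every site $(y,s)$ will receive a radius $R\in[s,2s]$. We call the result a *sphere of level $s$*. It *cuts* a set that has points both inside and outside $B(y,R)$.

The *cells of level $s$* are the classes of points that no sphere of level $s$ or higher separates. They have diameter at most $4s$. Only $O(1)$ spheres of the next lower level can cut a given cell, so the cells form a tree of bounded degree. Its root is $X$ and its leaves are single points. Equal sets on different levels count as different cells.

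A *crossing* consists of a sphere of level $s$ and a zone $Z(o,r)$ that it cuts, where $s/m\le r\le s$. Its *price* is $b_j$, where $2^j=mr/s$. The *load* of a site $(x,t)$ is the total price of the crossings with $r\le t\le s$ and $D(o,x)\le20t$.

Radii are chosen from the highest level down, using constants $c_1$, $\eta$ and $H$.

**Draw-Sphere:**

*Input:* a site $(y,s)$ and all spheres of higher level.

*Process:* Call a site $(x,t)$ with $s/m\le t\le\eta s$ *crowded* if its load from the levels above $s$ exceeds $HW/2$. Draw $R$ uniformly from $[s,2s]$. Accept it if (i) the crossings of the new sphere have total price at most $c_1W$, and (ii) the sphere does not cut $B(x,25t)$ for any crowded site $(x,t)$. Otherwise draw again.

*Output:* the accepted radius.

**Lemma 5** *The constants can be chosen so that no load ever exceeds $HW$ and every draw is accepted with probability at least $1/2$.*

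**Proof:** The sphere can cut only $O((s/r)^d)$ zones of a scale $r\le s$, and it cuts each with probability at most $10r/s$. The expected total price is thus $O(W)$. Choose $c_1$ so that (i) fails with probability at most $1/4$.

A sphere that adds to the load of $(x,t)$ cuts $B(x,25t)$ and has level in $[t,mt]$. Each level has $O(1)$ such spheres, so it adds at most $c_2W$ for a constant $c_2$. By (ii), the levels $s\ge t/\eta$ add nothing once the load exceeds $HW/2$. Take $\eta\le1/32$ to be a power of two, so that at most $\log(1/\eta)$ further levels can add to the load. With $H=2c_2(1+\log(1/\eta))$, the load never exceeds $HW$.

It remains to bound the probability that (ii) fails. Only crowded sites within distance $3s$ of $y$ matter. Every crossing counted by one of them is also counted by one of the $O(1)$ sites of scale $s$ within $5s$ of $y$. These crossings therefore have total price $O(HW)$. A crossing is counted by $O(1)$ sites of any one scale $t$. Hence the number of relevant crowded sites of scale $t$ is bounded by a constant independent of $H$ and $\eta$.

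The ball of each such site is cut with probability at most $50t/s$. Summing over $t\le\eta s$ gives $O(\eta)$, which is at most $1/4$ for small $\eta$. □

Conditioned on the higher levels, a radius of level $s$ has density at most $2/s$. A set of diameter $t\le s$ can be cut by only $O(1)$ spheres of that level. This gives the following estimate, which is trivial for $t>s$.

**Fact 2** *Conditioned on the higher levels, a fixed set of diameter $t$ is cut by a sphere of level $s$ with probability $O(t/s)$. Consequently, for any $u>0$, it is cut by a sphere of level at least $u$ with probability $O(t/u)$.*

We treat the rare cuts of very high level as in [4]. Put $p'=a_p$ if a sphere of level at least $mD(p,a_p)$ separates $p$ from $a_p$, and put $p'=p$ otherwise. The algorithm regards $p$ as located at $p'$.

**Lemma 6** *There are a constant $c_3$ and, for each dissection, a set $S_1\subseteq A\cup S^*$ of at most $k$ points with the following properties.*

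*(a) $D(a,S_1)\le3x_a$ for every anchor $a$.*

*(b) For every point $p$ and every scale $r$ with $c_3v_p\le r\le\Delta$, the cell of level $mr$ containing $p'$ contains a point of $S_1$ within $r/2$ of $p'$.*

*(c) $\mathbb E\sum_pw_p\big(D(p,p')+D(p',S_1)\big)\le\mathrm{OPT}+O(U/m)$.*

**Proof:** Map each $c\in S^*$ to a nearest anchor $\pi(c)$. For $a$ in the image of $\pi$, let $g(a)$ be a nearest member of $\pi^{-1}(a)$. Extend $g$ to a bijection $A\to S^*$, independently of the dissection.

Call $a$ *bad* if a sphere of level at least $mx_a$ cuts $B(a,3x_a)$. This has probability $O(1/m)$. Obtain $S_1$ from $S^*$ by removing $g(a)$ for all bad anchors $a$ and then adding all bad anchors.

For each $c\in S^*$, the set $S_1$ contains $\pi(c)$ or $g(\pi(c))$. Therefore $D(c,S_1)\le2D(c,A)$. Taking $c$ nearest to $a$ proves (a).

Whether or not $a$ is bad, $S_1$ thus has a point within $3x_a$ of $a$ that no sphere of level at least $mx_a$ separates from $a$. Likewise, no sphere of level at least $mD(p,a_p)$ separates $p'$ from $a_p$. Both $D(p,a_p)$ and $x_{a_p}$ are $O(v_p)$, which proves (b).

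The term of $p$ in (c) is always $O(w_pv_p)$. It exceeds $w_pD(p,S^*)$ only if $p$ is relocated or its facility is removed. This has probability $O(1/m)$. □

Next we split distances by scale. Let $h_r(t)=\min\{\max\{t-r,0\},\,r\}$. For nonempty $S$,
$$D(q,S)=[q\notin S]+\sum_{r=1,2,4,\dots,\Delta}h_r(D(q,S)). \tag{2}$$

The *rank* of a zone $Z(o,r)$ is the largest $i\in\{1,\dots,\log m\}$ for which the zone lies in one cell of level $mr/2^i$. It is 0 if there is no such $i$. The event $F_i$ that the rank equals $i$ is determined by the spheres of level at least $mr/2^{i+1}$. By Fact 2,
$$\Pr[F_i]=O(2^i/m). \tag{3}$$

A *group* is a triple $G=(o,r,L)$, where $Z(o,r)$ has some rank $i$ and $L$ is a cell of level $mr/2^i$ that meets $V_r(o)$. Its *members* are the points $p$ with $p'\in V_r(o)\cap L$. Every point is a member of exactly one group for each $r$ in (2). A zone of positive rank has only one group, and it lies inside the corresponding cell $L$.

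A *resolution* for $G$ is a scale $e$ with $r/(128\theta_i)<e\le r/(64\tau_i)$. There is at least one resolution, and there are $O(i+1)$ in all. The *pixels* at resolution $e$ are the points $y\in N_e$ with $D(y,o)\le4r$. A pixel is *anchored* if $V_e(y)\cap L$ contains an anchor. In that case we fix one such anchor $a(y)$.

A *sketch* for $G$ consists of a resolution $e$, a set $P^-$ of anchored pixels, and a set $P^+$ of pixels. It is *legal* if $|P^-|+|P^+|\le c_4\tau_i^d$. The constant $c_4$ is large enough that every sketch at the largest resolution is legal. The sketch is *true for $S$* if two conditions hold:

**T1.** For every anchored pixel $y\notin P^-$, the cell of level $e$ containing $a(y)$ meets $S$.

**T2.** For every $y\in P^+$, some cell of level $e$ inside $L$ meets both $V_e(y)$ and $S$.

Call the pixels occurring in T1 and T2 *lit*, and define
$$\mathrm{est}_G(q)=5e+\min\{D(q,y):y\text{ is lit}\},$$
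with $\min\emptyset=\infty$. In a true sketch, every lit pixel is within $5e$ of $S$. Hence $\mathrm{est}_G(q)\ge D(q,S)$.

A *sketched solution* is a nonempty set $S$ of at most $k$ points, together with a legal sketch for every group that is true for $S$. Its *sketched cost* is
$$\sum_pw_pD(p,p')+\sum_{p:\,p'\notin S}w_p+\sum_{G=(o,r,L)}\ \sum_{p\text{ member of }G}w_p\,h_r(\mathrm{est}_G(p')).$$
By (2), this is at least $\mathrm{cost}(S)$.

The size of a sketch for $S_1$ is controlled by the markers. Call an anchor *$e$-broken* if its cell of level $e$ misses $S_1$. By Lemma 6(a), such an anchor is a marker. Call a facility $c\in S^*$ *$e$-broken* if $x_c>e$.

**Lemma 7** *For every group $G=(o,r,L)$ and every resolution $e$ there is a sketch, true for $S_1$ but not necessarily legal, with the following properties.*

*(a) If $q\in V_r(o)$, $c\in S_1\cap L$ and $D(q,c)\le2r$, then $\mathrm{est}_G(q)\le D(q,c)+9e$.*

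*(b) If the rank is positive, then $|P^-|+|P^+|$ is at most a constant times the number of $e$-broken markers in $Z(o,r)$.*

**Proof:** Let $P^-$ consist of the anchored pixels $y$ for which $a(y)$ is $e$-broken. For each $c\in S_1\cap L\cap B(o,3r)$, consider the pixel $y$ with $c\in V_e(y)$. Put $y$ into $P^+$ unless an anchored pixel outside $P^-$ lies within $3e$ of it. This sketch is true. Every such $c$ is within $4e$ of a lit pixel, which gives (a).

For (b), the bound on $|P^-|$ is immediate. Suppose that $y$ entered $P^+$ because of $c$. If some anchor lies within $e$ of $c$, then that anchor belongs to $Z(o,r)\subseteq L$. Its pixel is anchored and within $3e$ of $y$, so it lies in $P^-$. Otherwise $c\in S^*$, and by the farthest-first ordering $c$ is within $e$ of an $e$-broken facility. Each member of $P^-$ and each broken facility accounts for $O(1)$ pixels $y$. □

**Theorem 1 (Structure Theorem)** *Over the random dissection, the expected minimum sketched cost is at most $\mathrm{OPT}+O(U/m)$.*

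**Proof:** Use $S_1$. For each group, take the sketch of Lemma 7 at the smallest resolution $e_G$ at which it is legal. By Lemma 6(c) and (2), it suffices to bound the expected sum, over all groups and members, of the errors
$$w_p\big(h_r(\mathrm{est}_G(p'))-h_r(D(p',S_1))\big).$$

Suppose first that $r\ge c_3v_p$. The facility given by Lemma 6(b) lies in $L$. For rank 0 this holds because $L$ has level $mr$, and for positive rank because $L$ contains the zone. Lemma 7(a) gives $\mathrm{est}_G(p')\le r$, so the error vanishes.

Let $\omega(o,r)$ be the total weight of the points $p$ such that $r<c_3v_p$ and $p$ or $a_p$ lies in $V_r(o)$. This number does not depend on the dissection, and it bounds the weight that can incur an error in the groups of $Z(o,r)$. We have
$$\sum_{(o,r)}r\,\omega(o,r)=O(U),\qquad\omega(o,r)=O(\lambda/r). \tag{4}$$
The first bound is a geometric sum for each $p$. For the second, each point counted has $v_p=\Omega(\max\{r,D(p,o)\})$. So Lemma 2(a) covers it with $T=A$ or with $T=S^*$, and Lemma 3(c) applies. We now distinguish two cases by rank.

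**CASE A.** *The rank is 0.* The error is at most $r$ per unit of weight. By (3) and (4), these zones contribute $O(U/m)$ in expectation.

**CASE B.** *The rank is $i\ge1$.* The error is at most $9e_G$ per unit of weight. This follows from Lemma 7(a) if $D(p',S_1)\le2r$. Otherwise $h_r$ has already reached its maximum and the error is zero.

Let $Y_i(o,r)$ be the set of markers $y\in Z(o,r)$ with $\rho_y<r/\tau_i$, and let $n_e$ be the number of them that are $e$-broken. By Lemma 4, the zone contains only $O(\tau_i^d)$ other markers. If $c_4$ is large enough, Lemma 7(b) therefore shows that $n_e\ge\tau_i^d$ whenever the sketch at resolution $e$ is illegal. Either $e_G$ is the smallest resolution, or the sketch at $e_G/2$ is illegal. Hence
$$e_G\le\frac r{\theta_i}+\frac2{\tau_i^d}\sum_ee\,n_e, \tag{5}$$
where $e$ ranges over the resolutions.

We claim that every marker $y$ satisfies
$$\Pr[F_i\text{ and }y\text{ is }e\text{-broken}]=O\!\left(\frac{2^i}m\cdot\frac{x_y}e\right). \tag{6}$$
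For a facility of $S^*$ this follows from (3). If an anchor $y$ is $e$-broken, then by Lemma 6(a) a sphere of level at least $e$ cuts $B(y,3x_y)$. Put $s=mr/2^{i+1}$. A cut of level at least $s$ has probability $O(x_y/s)$, which is within (6) since $e\le r$. The event $F_i$ depends only on the levels at least $s$. Conditioned on it, a cut of level in $[e,s)$ has probability $O(x_y/e)$ by Fact 2. This proves (6).

Combining (3), (5) and (6), the zones of rank $i$ contribute in expectation at most
$$O\!\left(\frac{2^i}m\right)\sum_{(o,r)}\omega(o,r)\left(\frac r{\theta_i}+\frac{i+1}{\tau_i^d}\sum_{y\in Y_i(o,r)}x_y\right).$$
A marker $y$ lies in $O(1)$ zones per scale, and it belongs to $Y_i(o,r)$ only if $r>\tau_i\rho_y$. By (4) and (1),
$$\sum_{(o,r)}\omega(o,r)\sum_{y\in Y_i(o,r)}x_y=O\!\left(\sum_y\frac{\lambda x_y}{\tau_i\rho_y}\right)=O(U/\tau_i).$$
Since $\tau_i^{d+1}=\theta_i$, rank $i$ contributes
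$$O\!\left(\frac{2^i(i+1)}{\theta_i}\cdot\frac Um\right)=O\!\left(\frac U{m(i+1)^2}\right).$$
The sum over $i$ is $O(U/m)$. □

## 5 The dynamic program

We find a nearly cheapest sketched solution by dynamic programming on the tree of cells, which has $O(n\log(nm))$ nodes.

### 5.1 The table definition

The *head* of a group $G=(o,r,L)$ is the lowest cell of level at least $r$ that contains $Z(o,r)\cap L$. The group is *active* at a cell $C$ if all of the following hold:

- $C$ is the head or a descendant of it;
- $C$ meets the zone;
- the level of $C$ is at least the smallest resolution of $G$.

These cells form a connected subtree. It includes every cell referred to in T1 and T2.

A *state* of a cell $C$ of level $s$ consists of:

1. an occupancy bit;
2. a legal sketch for each group active at $C$;
3. for each of these sketches with $e\le s$, one flag per pixel of $P^+$.

The states must satisfy the following rules.

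**Rule 1.** A cell and its child agree on the sketch of any group active at both.

**Rule 2.** The bit of an inner cell is the OR of the bits of its children. The root has bit 1.

**Rule 3.** Suppose that a sketch held at $C$ has $e=s$. If $C$ contains $a(y)$ for an anchored $y\notin P^-$, then the bit of $C$ is 1. The flag of $y\in P^+$ equals the bit of $C$ if $C$ meets $V_e(y)$, and is 0 otherwise.

**Rule 4.** For $e<s$, each flag is the OR of the corresponding flags at the children where the group is active. At the head, all flags of the group are 1.

Let $S$ be the set of leaves with bit 1. The rules can be satisfied exactly when $S$ is nonempty and all sketches are true for $S$.

Each leaf in $S$ has *count* 1. Every other leaf pays the weight located at it. Each group pays its term of the sketched cost at its head. Apart from the fixed sum $\sum_pw_pD(p,p')$, these payments add up to the sketched cost.

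**Lemma 8** *Every cell has $2^{O(\Psi)}$ states, where $\Psi=m^{d-1}$ if $d>\varphi$, and $\Psi=m^{d/(d+1)}\log^4m$ if $d\le\varphi$.*

**Proof:** A group of rank $i$ has $O(\theta_i^d)=2^{O(i+1)}$ pixels at each resolution. Its sketch and flags therefore take $O(b_i)$ bits. Fix a cell $C$ of level $s$. At most one group per zone is active at $C$.

Consider an active group of rank $i$ with $r\le s/2$. Its head has some level $2s'$ with $s\le2s'\le mr/2^i$. By minimality of the head, a sphere of level $s'$ cuts the zone. This is a crossing of price at least $b_i$.

Fix $x\in N_{s/2}$ within $s/2$ of a point of $C$. Then $D(o,x)\le5r+4s+s/2\le7s$, so the crossing is counted in the load of $(x,s/2)$. By Lemma 5, all groups with $r\le s/2$ together take $O(W)$ bits.

The other active groups have $s\le r\le m^2s$, and there are $O(1)$ of them per scale. They take $O(b_{\log m}\log m)$ bits.

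Finally, put $\beta=d/(d+1)$, so that $b_j=2^{\beta j}(j+1)^{1+3\beta}$. If $d>\varphi$, then $\beta<d-1$. The series $\sum_j2^{-j(d-1)}b_j$ converges, and both contributions are $O(m^{d-1})$. If $d\le\varphi$, then $d-1\le\beta<2/3$. Each term of $W$ is $O(m^\beta\log^3m)$, and both contributions are $O(m^\beta\log^4m)$. □

### 5.2 Computing the table entries

Label each edge with the state of its lower end, and attach a dummy edge above the root. Replace every cell by a binary tree of constant size whose new edges carry the tuples of states below them. We obtain a tree of maximum degree 3 with $N=O(n\log(nm))$ nodes and $\Sigma=2^{O(\Psi)}$ labels per edge. The labels around a node determine whether it is consistent, and also its cost and count.

Add $1/(mN)$ to the cost of every node. This adds at most $\mathrm{OPT}/m$ in total, and it puts all partial costs between $(nm)^{-O(1)}$ and $(nm)^{O(1)}$.

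**Lemma 9** *In time $(\Sigma m)^{O(1)}N\log^2(nm)$ one can find a consistent labeling of count at most $k$ whose cost is within a factor $1+O(1/m)$ of the cheapest such labeling.*

**Proof:** Contract the tree in rounds. Each round contracts a maximal matching among the edges that have an end of degree at most 2. Degrees remain at most 3.

Suppose that the current tree has $N'\ge2$ nodes. At least half of them have degree at most 2, so at least $N'/4$ edges are eligible. Each eligible edge touches at most three other edges, so the matching has at least $N'/16$ edges. Round $j$ therefore performs at most $(15/16)^{j-1}N$ merges.

Each contracted piece has at most three boundary edges, and we store a list of partial labelings for it. A single node stores all its consistent labelings. When two pieces merge in round $j$, form all compatible pairs of stored labelings. Classify the pairs by their boundary labels and by the interval between consecutive powers of $1+1/(mj^2)$ that contains their cost. From each class keep one pair of least count, represented by pointers.

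Fix a cheapest labeling of count at most $k$. By induction, after round $j$ every piece stores a labeling that agrees with it on the boundary and has no larger count. The cost of this labeling is larger by a factor of at most
$$\prod_{i\le j}\Big(1+\frac1{mi^2}\Big)=1+O(1/m).$$
We output the cheapest final entry of count at most $k$.

A merge in round $j$ takes time $\Sigma^{O(1)}(mj^2\log(nm))^2$. The series $\sum_jj^4(15/16)^j$ converges, which gives the stated time. □

We can now prove the main result.

**Theorem 2** *Fix $d>0$ and $K$. There is a randomized algorithm that takes an $n$-point discrete k-median instance in a metric of dimension $d$ with constant $K$, together with $0<\varepsilon\le1/2$, and returns at most $k$ facilities of expected cost at most $(1+\varepsilon)\mathrm{OPT}$. Its expected running time is*
$$2^{O(1/\varepsilon^{d-1})}\,n\log^3n\quad\text{if }d>\varphi,\qquad\quad2^{O(\log^4(1/\varepsilon)/\varepsilon^{d/(d+1)})}\,n\log^3n\quad\text{if }d\le\varphi .$$

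**Proof:** Apply Lemma 1, choose the anchors, draw the dissection, and run the algorithm of Lemma 9. The true cost of the output is at most its sketched cost. By Theorem 1 and $\mathbb E[U]\le2\,\mathrm{OPT}$, the expected cost is at most $(1+O(1/m))\mathrm{OPT}$. Take $m=\Theta(1/\varepsilon)$.

At each scale $s$, a point lies within distance $O(s)$ of only $O(1)$ net points. Direct scanning of these neighborhoods therefore tests the radii, updates the loads, and finds the cells, groups, heads and pixels in expected time $m^{O(1)}n$ per scale. Tabulating the rules and payments takes time $2^{O(\Psi)}n$ per scale. The time of Lemma 9 dominates, and by Lemma 8 it is $2^{O(\Psi)}n\log^3n$. □

## 6 Lower bounds

We use the following consequence of Dinur's PCP theorem of nearly linear size [6] and the linear-size reductions of Papadimitriou and Yannakakis [16].

**Fact 3** *There are a constant $\sigma\in(0,1)$ and a polynomial-time reduction with the following properties. It maps a 3-SAT formula with $M$ clauses to an integer $\kappa$ and a bounded-degree graph with $N\le M\,\mathrm{polylog}\,M$ vertices, none of them isolated. The domination number is at most $\kappa$ if the formula is satisfiable, and at least $\kappa+\sigma N$ otherwise.*

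For integers $b\ge3$ and $h\ge1$, let
$$Q=\Big\{\sum_{i<h}\xi_ib^i:\ \xi_i\in\{0,1\}\Big\}.$$
Under the $\ell_1$ norm, the product $Q^j$ has $2^{hj}$ points and diameter at most $L=jb^h$. It has dimension $\alpha=j/\log b$, with a constant independent of $h$. The possible values of $\alpha$ are dense in $(0,\infty)$.

**Theorem 3** *For all $d>0$ and $0<\gamma'<\gamma(d)$ there are $K$ and $c>0$ with the following property. Suppose that discrete k-median in metrics of dimension $d$ with constant $K$ can be $(1+\varepsilon)$-approximated, in expectation, in expected time $2^{O(\varepsilon^{-\gamma'})}n^{O(1)}$. Then 3-SAT with $M$ clauses has a bounded-error randomized algorithm with running time $2^{O(M^{1-c})}$.*

**Proof:** Start from the graph of Fact 3. We build an instance of polynomial size whose optima in the two cases differ by a factor $1+\Omega(\varepsilon)$, where $\varepsilon^{-\gamma'}=O(N^{1-\Omega(1)})$. By Markov's inequality, the assumed scheme then decides the formula within the stated time.

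**CASE A.** $\gamma'<d/(d+1)$. Choose $j$ and $b$ so that $\alpha\le d$ and $\alpha/(\alpha+1)>\gamma'$. Take the least $h$ with $2^{hj}\ge N$, so that $L=O(N^{1/\alpha})$. Assign distinct points $q_v\in Q^j$ to the vertices.

For each vertex $v$, create a *hub* and a *switch* on the left side and a *terminal* on the right side. The distances are as follows.

- Two distinct points on the same side, belonging to $u$ and $v$, are at distance $2+\|q_u-q_v\|_1$.
- The switch of $v$ is at distance $L$ from the terminal of $u$ if $v$ equals or is adjacent to $u$.
- All other distances across the sides are $L+1$.

Distances within a side lie in $[2,2L]$, so this is a metric. Each side, and hence their union, has dimension $\alpha$ with a bounded constant.

Give terminals weight 1, switches weight $\mu=N(L+1)$, and hubs weight $2N\mu$. Let $k=N+\kappa$, and put $\Gamma=2\mu(N-\kappa)+NL$. Opening all hubs and the switches of a dominating set of size $\kappa$ costs $\Gamma$.

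In the unsatisfiable case, every solution costs at least $\Gamma+\sigma N$:

- If some hub is closed, it alone pays at least $4N\mu$.
- If fewer than $\kappa$ switches are open, the switches pay at least $2\mu(N-\kappa+1)$.
- Otherwise exactly the hubs and $\kappa$ switches are open, and at least $\sigma N$ terminals pay $L+1$.

Since $\Gamma=O(N^2L)$, we can take $1/\varepsilon=\Theta(NL)=O(N^{1+1/\alpha})$, and $\gamma'(1+1/\alpha)<1$.

To remove the weights, replace each point by as many copies as its weight. Arrange the copies as a subset of a tiny scaled Cantor product of dimension $\alpha$, keeping their distances to all other points. The dimension is preserved, and all costs change by less than 1.

**CASE B.** $\gamma'<d-1$. Choose $j$, $b$ and $\zeta>0$ so that $(1+\zeta)\gamma'<\alpha\le d-1$. Take the least $h$ with $2^{hj}\ge N^{1+\zeta}$, so that $L=O(N^{(1+\zeta)/\alpha})$. The union of the axis-parallel lines through the points of $Q^{j+1}$ has dimension $1+\alpha\le d$.

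Map the vertices to independent uniform points of $Q^{j+1}$. Route each edge by correcting the coordinates one after another. The $i$-th segment of a route lies on a uniformly random one of the $2^{hj}$ lines in direction $i$. These lines are independent for the edges of a matching. Hence the probability that some line receives $g$ edges of a given matching is $O(N^{1+\zeta-\zeta g})$. The graph is a union of $O(1)$ matchings, so with probability $1-o(1)$ every line carries $O(1)$ routes.

Subdivide each edge with a multiple of three new vertices and lay them along its route. Do this so that consecutive vertices go to equal or adjacent lattice points, and each lattice point of the route receives $O(1)$ of them. The new graph has $n=O(NL)$ vertices, and the resulting map $f$ has $O(1)$ preimages per lattice point.

Inserting three vertices into an edge raises the domination number by exactly one. So for a known $k$, the domination number is at most $k$ in the satisfiable case and at least $k+\sigma N$ otherwise.

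For distinct vertices, put $D(u,v)=3$ if they are adjacent, and $D(u,v)=4+\|f(u)-f(v)\|_1$ otherwise. The difference $D(u,v)-\|f(u)-f(v)\|_1$ always lies in $[2,4]$. Hence $D$ is a metric, and it has dimension $1+\alpha$ with a bounded constant.

The optimum is $3(n-k)$ in the satisfiable case and at least $3(n-k)+\sigma N$ otherwise. We can therefore take $1/\varepsilon=\Theta(L)$, and $(1+\zeta)\gamma'/\alpha<1$. □

**Remark 1** Suppose that the candidate facilities may form a separate set. In Case A, delete the hubs, let the switches be the only candidates and the terminals the only clients, and put $k=\kappa$. The optimum is then $NL$ or at least $NL+\sigma N$, so $1/\varepsilon=O(N^{1/\alpha})$ suffices. For that version, Theorem 3 therefore holds for every $\gamma'<d$. Under our hypothesis, the power $d$ reported in [5] cannot be lowered for that version in metrics of packing dimension $d$.

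## References

[1] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.

[2] S. Arora, P. Raghavan, and S. Rao. Approximation schemes for Euclidean k-medians and related problems. In *Proceedings of STOC*, 1998.

[3] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bulletin de la Société Mathématique de France*, 111, 1983.

[4] V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, 68(6), 2021.

[5] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Almost-optimal upper and lower bounds for clustering in low dimensional Euclidean spaces. In *Proceedings of SoCG*, 2026. arXiv:2603.09846.

[6] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[7] A. Driemel, J. Höckendorff, I. Psarros, C. Sohler, and D. Yue. Near linear time approximation schemes for clustering of partially doubling metrics. arXiv:2603.24336, 2026.

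[8] G. N. Frederickson. Ambivalent data structures for dynamic 2-edge-connectivity and k smallest spanning trees. *SIAM Journal on Computing*, 26(2), 1997.

[9] Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Local search yields a PTAS for k-means in doubling metrics. *SIAM Journal on Computing*, 48(2), 2019.

[10] S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. In *Proceedings of STOC*, 2004.

[11] S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 35(5), 2006.

[12] S. Kisfaludi-Bak, J. Nederlof, and K. Węgrzycki. A Gap-ETH-tight approximation scheme for Euclidean TSP. In *Proceedings of FOCS*, 2021.

[13] S. G. Kolliopoulos and S. Rao. A nearly linear-time approximation scheme for the Euclidean k-median problem. *SIAM Journal on Computing*, 37(3), 2007. Preliminary version in ESA 1999.

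[14] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32(3), 2003.

[15] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[16] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3), 1991.

[17] A. Sidiropoulos, K. Singhal, and V. Sridhar. Fractal dimension and lower bounds for geometric problems. In *Proceedings of SoCG*, 2018.

[18] A. Sidiropoulos and V. Sridhar. Algorithmic interpretations of fractal dimension. In *Proceedings of SoCG*, 2017.

[19] K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. In *Proceedings of STOC*, 2004.
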